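# A Complexity Trichotomy for Structure-Based Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleksandrowicz, Chockler, Halpern, and Ivrii proved that deciding actual causality under the updated Halpern–Pearl definition is $D_2^P$-complete. We show that it remains so when every equation is a single two-input NAND gate, the causal network is planar with maximum degree three, the effect is a primitive event, and the proposed cause has two conjuncts. This is one case of a complete classification. For every finite set of Boolean gates and every class of networks closed under topological minors, deciding causality is in P, is $D_1^P$-complete, or is $D_2^P$-complete, and we determine which. We also classify the problems of recognizing a singleton cause and of recognizing part of a cause. The latter is $\Sigma_3^P$-complete in general.

## 1 Introduction

Halpern and Pearl (2001) proposed to define actual causality by means of interventions in a system of structural equations, and later revised their proposal (Halpern and Pearl 2005). The two versions are known as the *original* and the *updated* HP definitions. A third, *modified* definition is due to Halpern (2015). This paper concerns the updated definition.

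Eiter and Lukasiewicz (2002) determined the complexity of the original definition, and later found tractable cases, including certain tree-shaped networks (Eiter and Lukasiewicz 2006). For the updated definition, Aleksandrowicz et al. (2014; 2017) proved that deciding whether $\vec X=\vec x$ is a cause of $\varphi$ is $D_2^P$-complete, even in binary models, and that it is $\Sigma_2^P$-complete when $\vec X$ is a single variable.

The reductions of Aleksandrowicz et al. (2014) store an entire propositional formula in the effect $\varphi$, where no intervention can reach its subformulas. A model of a circuit looks quite different: the effect is the value of one variable, and each equation is a small gate. Hardness does not transfer by breaking the formula into gates. Every new gate is a variable on which one can intervene, and this changes the causes. So which gates, and which networks, make causality hard?

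We answer this question for every finite set $\mathcal B$ of Boolean gates and every class $\mathcal G$ of networks closed under topological minors. Call $\mathcal B$ *simple* if its members are all affine, all disjunctions, or all conjunctions. For primitive effects we obtain the following table, whose last two rows are completeness results.

| | singleton cause | cause | part of a cause |
|---|---|---|---|
| $\mathcal B$ simple, or $\mathcal G$ of bounded treewidth | in P | in P | in P |
| otherwise, if $\mathcal B$ is monotone | NP | $D_1^P$ | $\Sigma_2^P$ |
| all remaining cases | $\Sigma_2^P$ | $D_2^P$ | $\Sigma_3^P$ |

The middle entry of the last row implies the hardness theorem of Aleksandrowicz et al. The entry to its right is, as far as we know, new even for unrestricted models.

Restricted equations have been studied before. Alechina, Halpern, and Logan (2017) treat monotone and conjunctive models under the modified definition. They also show that, under that definition, recognizing part of a cause is $\Sigma_2^P$-complete. Closest to our middle row is the work of Caltais, Lopuhaä-Zwakenberg, and Stoelinga (2026) on fault trees, which are acyclic networks of AND and OR gates. They state that causes in fault trees under the updated definition are singletons, and that recognizing them is NP-complete. Our singleton entry agrees with that bound. However, when intermediate gates with shared inputs may occur in a cause, causes need not be singletons (Example 2.2), and the general problem turns out to be $D_1^P$-complete.

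Our reduction builds on several earlier ideas. From Aleksandrowicz et al. we take the use of two causal variables per propositional variable, and the device of making the proposed causes copies of variables that a witness is obliged to change. Alechina et al. already let the other conjuncts of a cause encode a truth assignment. Our planar layout, with a cycle through the variables and then the clauses that separates positive from negative occurrences, is that of Pilz (2019, Theorem 10). We need a quantified version, which we prove using a crossover gadget in the style of Lichtenstein (1982) and Hearn and Demaine (2009). The main new ingredient is a model in which a witness gains nothing by intervening on internal gates.

Section 2 recalls the definition of causality, and Section 3 collects background on complexity, gates, and graphs. Section 4 classifies the causality problem, and Section 5 treats parts of causes. The construction behind all the lower bounds is given in the appendix.

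## 2 Models and Causes: A Review

### 2.1 Causal models

A causal model $M$ has finite sets $\mathcal U$ and $\mathcal V$ of *exogenous* and *endogenous* variables, each with a finite range. Every $V\in\mathcal V$ has an equation giving its value as a function of other variables. The endogenous arguments of this function are the *parents* of $V$. The *causal network* is the graph on $\mathcal V$ with an edge to each variable from each of its parents. We assume that it is acyclic and that the equations can be evaluated in polynomial time. A model is *binary* if all ranges are $\{0,1\}$.

A *context* $\vec u$ assigns values to $\mathcal U$. The equations then have a unique solution, which gives the *actual values*. A *primitive event* has the form $V=v$. For a Boolean combination $\varphi$ of primitive events, $(M,\vec u)\models[\vec W\gets\vec w]\varphi$ means that $\varphi$ holds in the solution obtained after the equations for $\vec W$ are replaced by the constants $\vec w$.

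### 2.2 Causality

**Definition 2.1** (Halpern and Pearl 2005). $\vec X=\vec x$ is a *cause* of $\varphi$ in $(M,\vec u)$ when the following hold.

- **AC1.** Both $\vec X=\vec x$ and $\varphi$ are true in $(M,\vec u)$.
- **AC2.** For some partition $(\vec Z,\vec W)$ of $\mathcal V$ with $\vec X\subseteq\vec Z$, and some values $\vec x'$ and $\vec w$:
  - (a) $(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\neg\varphi$;
  - (b) $(M,\vec u)\models[\vec X\gets\vec x,\vec W'\gets\vec w,\vec Z'\gets\vec z^*]\varphi$ for all $\vec W'\subseteq\vec W$ and $\vec Z'\subseteq\vec Z\setminus\vec X$. Here $\vec z^*$ denotes the actual values, and settings are restricted to the indicated subsets.
- **AC3.** No proper subset of $\vec X$ satisfies AC2.

The triple $(\vec W,\vec w,\vec x')$ is a *witness*, and each conjunct of a cause is *part of a cause*. Since AC1 determines $\vec x$, we often identify a proposed cause with its set of variables. The empty set never satisfies AC2, so AC3 is automatic for singletons.

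Halpern (2008) showed that a cause can have more than one conjunct. A variant of his example shows that this does not require negation.

**Example 2.2.** Let the context give $A=A'=1$, and let
$$B=A\wedge A',\qquad C=A\wedge A',\qquad D=B\wedge C,\qquad Y=A\vee D.$$
The set $\{B,C\}$ satisfies AC2 for $Y=1$, using $A\gets0$. A witness for $\{B\}$ cannot set $Y$ to 0 directly, by AC2(b), so it too must set $A$ to 0. But $[B\gets1,A\gets0](Y=0)$ holds, which violates AC2(b). The same applies to $\{C\}$. Hence $B=1\wedge C=1$ is a cause of $Y=1$.

We will use a reformulation of AC2 for binary models. Substitute the context into the equations, and rename the values of each variable so that its actual value is 0. We call the result *normalized*, and write $f_V$ for the equation of $V$. A primitive effect satisfying AC1 now has the form $Y=0$.

A *world* is a map $\mathcal V\to\{0,1\}$. For disjoint $S,F\subseteq\mathcal V$, a *reply* to $(S,F)$ is a world $\beta$ such that
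$$\beta(V)=0\ \text{ on } S,\qquad \beta(V)\ge f_V(\beta)\ \text{ on } F,\qquad \beta(V)\le f_V(\beta)\ \text{ elsewhere}.$$
Replies are exactly the solutions under interventions that set $S$ to 0, some members of $F$ to 1, and some variables outside $F$ to 0. Such a solution clearly satisfies the displayed conditions. Conversely, a reply is obtained by intervening on $S$ and on the variables whose equations it violates.

**Lemma 2.3.** *In a normalized model, $S$ satisfies AC2 for $Y=0$ iff there are a set $F\subseteq\mathcal V\setminus S$ and a world $\alpha$ such that*

- **(C1)** *$\alpha(Y)=1$, $\alpha=1$ on $F$, and $\alpha(V)\le f_V(\alpha)$ for all $V\notin S\cup F$;*
- **(C2)** *every reply $\beta$ to $(S,F)$ has $\beta(Y)=0$.*

**Proof.** Given a witness, let $F$ consist of the variables that $\vec w$ sets to 1, and let $\alpha$ be the solution in AC2(a). Then (C1) holds, and AC2(b) is precisely (C2).

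Conversely, given $(F,\alpha)$, take $\vec W=F\cup\{V\notin S:\alpha(V)=0\}$, and read $\vec w$ and $\vec x'$ from $\alpha$. Every $V\notin S\cup\vec W$ has $1=\alpha(V)\le f_V(\alpha)$, so its equation holds. This gives AC2(a), and AC2(b) is again (C2). ∎

We call $(F,\alpha)$ a *certificate* for $S$.

## 3 Relevant Classes of Problems, Gates, and Graphs

The class $D_k^P$ consists of the intersections of a language in $\Sigma_k^P$ with a language in $\Pi_k^P$. It was introduced by Papadimitriou and Yannakakis (1984) for $k=1$, and the general notation is that of Aleksandrowicz et al. A *$\Sigma_k$ sentence* is a closed quantified Boolean formula with $k$ alternating blocks, the first existential. Deciding truth of $\Sigma_k$ sentences is $\Sigma_k^P$-complete (Wrathall 1976). Hence it is $D_k^P$-complete to decide, given two $\Sigma_k$ sentences, whether the first is true and the second is false.

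A Boolean function is *affine* if it is the sum modulo 2 of a constant and some of its arguments. It is a *disjunction* if it is constant or is the OR of some of its arguments; *conjunctions* are dual. A set $\mathcal B$ is *monotone* if all its members are. We say that $\mathcal B$ *provides* $g$ if $g$ results from a single member of $\mathcal B$ by fixing some arguments to constants. The following facts are standard in the theory of Post (1941). We include the proof because it matters here that no composition is used.

**Lemma 3.1.** *Suppose that $\mathcal B$ is not simple. Then it provides both constants. If it is monotone, it provides $s\wedge t$, $s\vee t$, and the identity. Otherwise it provides negation and a function*
$$g(s,t)=\big((s\oplus c_1)\wedge(t\oplus c_2)\big)\oplus c_3$$
*for some constants $c_1,c_2,c_3$.*

**Proof.** Any nonconstant member provides both constants. A monotone function that is not a disjunction has a minimal true assignment with at least two 1s. Leaving two of these arguments free and fixing the rest according to that assignment gives $\wedge$. Dually we get $\vee$, and fixing one more argument gives the identity.

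A nonmonotone function provides negation. In the polynomial over $\mathrm{GF}(2)$ of a nonaffine function, choose a monomial that is inclusion-minimal among those of degree at least 2. Set the arguments outside it to 0, and all but two of its arguments to 1. What remains is $st$ plus an affine function, which has the stated form. ∎

A graph $H$ is a *topological minor* of $G$ if a subdivision of $H$ is a subgraph of $G$. Classes closed under topological minors include all minor-closed classes and, for each $d$, the graphs of maximum degree at most $d$. We use two known results.

- **(G1)** The graphs that exclude a fixed planar graph as a minor have bounded treewidth (Robertson and Seymour 1986). A minor of maximum degree at most 3 is also a topological minor (Diestel 2017, Section 1.7). So a class of unbounded treewidth that is closed under topological minors contains every planar graph of maximum degree at most 3.
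- **(G2)** A fixed monadic second-order sentence can be evaluated in linear time on relational structures of bounded treewidth (Courcelle 1990; Bodlaender 1996).

## 4 Complexity for Restricted Models

Fix a finite set $\mathcal B$ of Boolean functions and a class $\mathcal G$ of undirected graphs closed under topological minors. A *$\mathcal B$-model* is a binary model in which each equation applies one member of $\mathcal B$ to endogenous or exogenous variables.

We consider inputs in which $M$ is a $\mathcal B$-model, $\varphi$ is a primitive event $Y=y$, and the network, with directions ignored, is promised to lie in $\mathcal G$. For such inputs, define
$$\begin{aligned}
L_{\rm cause}(\mathcal B,\mathcal G)&=\{\langle M,\vec u,\varphi,\vec X,\vec x\rangle:\vec X=\vec x\text{ is a cause of }\varphi\text{ in }(M,\vec u)\},\\
L_{\rm part}(\mathcal B,\mathcal G)&=\{\langle M,\vec u,\varphi,X,x\rangle:X=x\text{ is part of a cause of }\varphi\text{ in }(M,\vec u)\}.
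\end{aligned}$$
Let $L^1_{\rm cause}(\mathcal B,\mathcal G)$ be the first problem restricted to $|\vec X|=1$. AC1 can be checked in polynomial time, so we assume that it holds.

The *level* of $(\mathcal B,\mathcal G)$ is 0 if $\mathcal B$ is simple or $\mathcal G$ has bounded treewidth. Otherwise it is 1 if $\mathcal B$ is monotone, and 2 if it is not. We begin with the upper bounds.

**Theorem 4.1.** *At level 0, all three problems are in P.*

**Proof.** Suppose that $\mathcal G$ has bounded treewidth. Normalize the model and view it as a structure on $\mathcal V$. It has a relation "is the $i$th parent of" for each $i$, and unary predicates marking $Y$, marking $\vec X$, and identifying each $f_V$. Since $\mathcal B$ is finite, the vocabulary is fixed. A world is a subset of $\mathcal V$, and "$f_V(\beta)=1$" is first-order in $V$ and $\beta$. Thus Lemma 2.3 expresses AC2 by a monadic second-order formula in $S$. Being a minimal such set, and belonging to one, are then expressible too, and (G2) applies.

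Now suppose that $\mathcal B$ consists of affine functions or of disjunctions; conjunctions are dual. Substitute the context and delete arguments on which an equation no longer depends. Count $Y$ among its own ancestors. Call $X$ *live* if it is an ancestor of $Y$ and, in the disjunctive case, has actual value $y$. It suffices to show that the causes are exactly the live singletons.

Let $S$ contain no live variable. Compare AC2(a) with the instance $\vec W'=\vec W$, $\vec Z'=\emptyset$ of AC2(b). If $S$ contains no ancestor of $Y$, the two give $Y$ the same value. Otherwise we are in the disjunctive case. Then $y=1$, since if $y=0$ every ancestor is live. The ancestors in $S$ have value 0, and changing them cannot lower $Y$. In both cases AC2 fails.

Now let $X$ be live, and take a shortest directed path from $X$ to $Y$. Every later variable on it has exactly one parent on it. Let $\vec W$ consist of the variables off the path. Set them to their actual values in the affine case, and to 0 in the disjunctive case. Changing $X$ then changes $Y$, which gives AC2(a). In the affine case, and in the disjunctive case with $y=0$, AC2(b) sets ancestors of $Y$ only to their actual values, so it holds. In the remaining case all variables on the path have actual value 1, and by induction along the path they keep it under every intervention in AC2(b). ∎

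**Theorem 4.2.** *At level $k\in\{1,2\}$, checking AC2 is in $\Sigma_k^P$ and checking AC3 is in $\Pi_k^P$. The bounds for $k=2$ hold for arbitrary models and effects.*

**Proof.** The case $k=2$ is due to Aleksandrowicz et al.: guess a witness, and quantify universally over $\vec W'$ and $\vec Z'$.

For $k=1$, suppose that $y=1$; the other case is dual. Given a witness, AC2(b) allows one particular value to be imposed on each variable outside $\vec X$. Impose exactly those allowed values that are 0. By monotonicity and induction along the network, the resulting solution is pointwise least among those in AC2(b). So only this solution needs checking, and AC2 is in NP.

In both cases, AC3 fails iff some proper subset satisfies AC2, which is a $\Sigma_k^P$ condition. ∎

All our lower bounds come from one construction. Let $\theta$ be built with $\wedge$ and $\vee$ from atoms $a_1,a_1',\dots,a_r,a_r'$, where $r\ge1$, and from literals over further variables $\vec p$ and $\vec q$. The model will have corresponding variables $A_1,A_1',\dots,A_r,A_r'$. A set $S$ of these is a *cover* if it meets each pair $\{A_j,A_j'\}$, and an *exact cover* if it contains exactly one member of each pair. Let $\theta_S$ result from $\theta$ by setting the atoms corresponding to $S$ to 0 and the remaining $a_j,a_j'$ to 1.

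**Theorem 4.3.** *Suppose that $\mathcal B$ is not simple, and that $\vec q$ is empty if $\mathcal B$ is monotone. From $\theta$ we can construct in polynomial time a $\mathcal B$-model, a context, a true primitive event $\varphi$, and distinct variables $A_0,A_1,A_1',\dots,A_r,A_r'$ such that:*

- *(a) the network is planar and has maximum degree at most 3;*
- *(b) a cover $S$ satisfies AC2 for $\varphi$ iff $\exists\vec p\,\forall\vec q\,\neg\theta_S$;*
- *(c) $A_0$ is part of a cause of $\varphi$ iff some exact cover fails AC2.*

**Proof outline.** One half of the model is a planar monotone circuit that evaluates $\theta$ with the help of quantified auxiliary variables. Its output reaches the effect only through a chain of tests, which we call the spine. To pass a change along the spine, a witness must switch on variables that encode an assignment to $\vec p$. The subsets in AC2(b) then range over the assignments to $\vec q$.

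A witness may also intervene inside the circuit, but AC2(b) is free to drop those interventions. It may try to fix a universal variable, but this allows an intervention in AC2(b) to reach the effect by a shortcut. Finally, we show that changing to an arbitrary $\mathcal B$ requires only local changes that preserve causes. Appendix A gives the full proof. ∎

By (G1), these networks belong to $\mathcal G$ whenever the level is positive.

**Corollary 4.4.** *At level $k\in\{1,2\}$, $L^1_{\rm cause}(\mathcal B,\mathcal G)$ is $\Sigma_k^P$-complete.*

**Proof.** Membership follows from Theorem 4.2. Take a $\Sigma_k$ sentence $\exists\vec p\,\forall\vec q\,\psi$, with $\vec q$ empty if $k=1$. Let $r=1$ and $\theta=a_1\vee\neg\psi$, with negations pushed to the variables. By Theorem 4.3(b), $\{A_1\}$ is a cause iff the sentence is true. ∎

We can now establish the trichotomy.

**Theorem 4.5.** *$L_{\rm cause}(\mathcal B,\mathcal G)$ is in P at level 0, is $D_1^P$-complete at level 1, and is $D_2^P$-complete at level 2. Hardness holds for proposed causes with exactly two conjuncts.*

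**Proof.** Theorems 4.1 and 4.2 give the upper bounds. For hardness at level $k$, take $\Sigma_k$ sentences
$$\Phi=\exists\vec p_1\forall\vec q_1\,\chi,\qquad \Psi=\exists\vec p_2\forall\vec q_2\,\psi$$
on disjoint variables. Apply Theorem 4.3 with $r=1$, $\vec p=\vec p_1\vec p_2$, $\vec q=\vec q_1\vec q_2$, and
$$\theta=a_1\vee\big(\neg\psi\wedge(a_1'\vee\neg\chi)\big).$$
There are three covers.

- For $S=\{A_1'\}$ we have $\theta_S\equiv1$, so AC2 fails.
- For $S=\{A_1\}$ we have $\theta_S\equiv\neg\psi$, so AC2 holds iff $\Psi$ is true.
- For $S=\{A_1,A_1'\}$, AC2 holds iff $\exists\vec p\,\forall\vec q\,(\psi\vee\chi)$. As the variables are disjoint, this is equivalent to $\Psi\vee\Phi$.

Therefore $\{A_1,A_1'\}$ is a cause iff $\Phi$ is true and $\Psi$ is false. ∎

Both sentences are encoded in one instance. We thus do not need the lemma of Aleksandrowicz et al. (2014) on intersections of complete languages, which requires an additional hypothesis, since two complete languages can be disjoint.

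**Corollary 4.6.** *Causality is $D_2^P$-complete for primitive effects and two-conjunct causes in planar networks of two-input NAND gates with maximum degree 3.*

None of the three numbers can be lowered unless the polynomial hierarchy collapses. With one conjunct the problem is in $\Sigma_2^P$. One-input gates are affine, and graphs of maximum degree 2 have treewidth at most 2, so either of those restrictions puts it in P.

## 5 Parts of Causes

Since a cause may have several conjuncts, an event can contribute to an outcome without being a cause by itself. The event $B=1$ in Example 2.2 is of this kind. To recognize such an event we must find the other conjuncts, and this raises the complexity.

**Theorem 5.1.** *$L_{\rm part}(\mathcal B,\mathcal G)$ is in P at level 0, is $\Sigma_2^P$-complete at level 1, and is $\Sigma_3^P$-complete at level 2. With no restriction on equations, networks, or effects, recognizing part of a cause is $\Sigma_3^P$-complete in both binary and general models.*

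**Proof.** Level 0 is covered by Theorem 4.1. For the other upper bounds, guess a set containing $X$, and check AC2 and AC3 with a $\Sigma_k^P$ oracle using Theorem 4.2.

For hardness at level $k$, take a $\Sigma_{k+1}$ sentence
$$\exists z_1\dots z_r\,\forall\vec p\,\exists\vec q\;\psi,$$
where $\psi$ is in negation normal form and $\vec q$ is empty if $k=1$. Obtain $\theta$ by replacing the literals $z_j$ and $\neg z_j$ by $a_j$ and $a_j'$. Exact covers correspond to assignments to $\vec z$, with the cover listing the false literals. By Theorem 4.3(b), an exact cover fails AC2 iff $\forall\vec p\,\exists\vec q\,\psi$ holds under the corresponding assignment. By Theorem 4.3(c), the sentence is true iff $A_0$ is part of a cause. ∎

## Appendix A: Proof of Theorem 4.3

We first rewrite $\theta$ in a form that can be drawn in the plane. We then build and analyze a normalized model with convenient gates, and finally convert it to a $\mathcal B$-model.

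### A.1 Rewriting the formula

Write $\bar v$ for $\neg v$. Replace each atom $a_j'$ of $\theta$ by the literal $\bar b_j$, where $b_j$ is new, and introduce one more variable $a_0$. We call $a_0,\dots,a_r,b_1,\dots,b_r$ the *selectors*, and the sets $\{a_j,\bar b_j\}$, $1\le j\le r$, the *guards*.

Given ordered variables $v_1,\dots,v_n$, a sequence $K_1,\dots,K_m$ of nonempty sets of literals is *orderly* if, for $k<k'$,
$$v_i\in K_k\ \text{ and }\ v_{i'}\in K_{k'}\quad\text{imply}\quad i\le i',$$
and the same holds for negative literals.

**Lemma A.1.** *In polynomial time we can add auxiliary variables, order all variables with $b_1$ first, and construct an orderly sequence $K_1,\dots,K_m$ with the following properties.*

- *The sets $K_1,\dots,K_{m-2}$ are the guards and some further sets, called rules, and $K_1$ is a guard.*
- *$K_{m-1}=\{\bar o\}$ for an auxiliary variable $o$, and $K_m=\{a_0\}$.*
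- *For $j\ge1$, each of $a_j$ and $\bar b_j$ occurs in its guard and in one rule. Apart from these occurrences and $K_m$, no selector occurs.*

*Moreover, we can arrange either one of the following, for all values of the non-auxiliary variables.*

- *(i) Read the rules as disjunctions. Some values of the auxiliary variables make all rules true, and the largest value of $\bar o$ among these choices is the value of $\theta$.*
- *(ii) Read the rules as conjunctions. Some values of the auxiliary variables make all rules false, and the smallest value of $\bar o$ among these choices is the value of $\theta$.*

**Proof.** We first arrange (i). The variables are placed in rows and ordered by row, then from left to right, with $a_0$ last. Row 0 is $b_1,\dots,b_r$. Row 1 lists $a_j,n_{a_j},n_{\bar b_j}$ for each $j$, followed by $v,n_v$ for each $v$ in $\vec p\,\vec q$. The variables $n_\ell$ just introduced are auxiliary. The sequence starts with
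$$\{a_j,\bar b_j\},\quad\{a_j,n_{a_j}\},\quad\{\bar b_j,n_{\bar b_j}\}\qquad(j=1,\dots,r),$$
followed by the sets $\{v,n_v\}$. This initial part is orderly. For $v$ in $\vec p\,\vec q$, let $n_{\bar v}$ denote $v$ itself. For every literal $\ell$ that can occur in $\theta$, the rules so far force $n_\ell\ge\neg\ell$ and allow equality.

Let $\theta^d$ be $\theta$ with $\wedge$ and $\vee$ exchanged. Evaluating $\theta^d$ on the negated literals gives $\neg\theta$. Regard the $n_\ell$ as a row of wires; the $a_j$ are not wires. We can evaluate $\theta^d$ on these wires by polynomially many operations of the following kinds: discard a wire, duplicate a wire, swap adjacent wires, or replace adjacent wires by their AND or OR. To do so, make the required number of copies of each wire, sort them into the order of the leaves of $\theta^d$, and combine them.

We implement each operation by new rows of auxiliary variables. Rules are written as implications from one row to the next, so that $s\wedge t\to w$ stands for $\{\bar s,\bar t,w\}$. A wire $s$ that is merely carried to the next row gets the rule $s\to s'$, and a discarded wire gets none. Duplication uses $s\to s'$ and $s\to s''$. AND uses $s\wedge t\to w$. OR uses $s\to w$ and $t\to w$. A swap of $(s,t)$ takes three rows:

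| new row | rules, in order |
|---|---|
| $s_1,\ c,\ t_1$ | $s\to s_1;\ \ s\to c;\ \ t\to c;\ \ t\to t_1$ |
| $s_2,\ d_1,\ d_2,\ d_3,\ t_2$ | $s_1\to s_2;\ \ c\to d_1\vee d_2\vee d_3;\ \ t_1\to t_2$ |
| $t',\ s'$ | $s_2\wedge d_1\to\bot;\ \ d_1\to t';\ \ d_2\to t';\ \ d_2\to s';\ \ d_3\to s';\ \ d_3\wedge t_2\to\bot$ |

If $s=1$, these rules force $c=s_2=1$, then $d_1=0$, and then $s'=1$. Symmetrically, $t=1$ forces $t'=1$. They are all satisfied by giving the versions of $s$ and $t$ their original values and taking
$$c=s\vee t,\qquad d_1=\neg s\wedge t,\qquad d_2=s\wedge t,\qquad d_3=s\wedge\neg t.$$

Thus the rules of each operation force its outputs to be at least their correct values, and they allow equality. Carry the final wire to one more row, consisting of $o$. Since all operations are monotone, the rules force $o\ge\neg\theta$ and allow equality. This is (i).

List the new rules by row, and from left to right within a row. The rules for a row take their positive literals from that row and their negative literals from the preceding one, each in nondecreasing order. So the sequence is orderly, and it remains so when $\{\bar o\}$ and $\{a_0\}$ are appended.

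For (ii), apply the construction to $\theta^d$ and complement the values of all variables. A rule is true as a disjunction before complementation iff it is false as a conjunction afterwards. The value of $\bar o$ is negated, and the old value of $\theta^d$ is the negation of the new value of $\theta$. Hence (i) becomes (ii). ∎

We call the variables $\vec p$ *existential* and the variables $\vec q$ *universal*. Guards are *terms*, and $K_{m-1}$ and $K_m$ are *clauses*. The remaining labels depend on $\mathcal B$.

- If $\mathcal B$ is not monotone, use (i). The rules are clauses and the auxiliary variables are universal.
- If $\mathcal B$ is monotone, use (ii). The rules are terms and the auxiliary variables are existential. In this case there are no universal variables.

### A.2 The model

The model has *sources*, with equation $V=0$; *copies*, with equation $V=P$; and *gates*, with equation $P\wedge P'$, $P\vee P'$, or $P\wedge\neg P'$. All actual values are 0.

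In the formulas below, each binary operation is a separate gate. A variable $P$ that appears twice in a formula is passed through a *fork*. This consists of a copy of $P$ and two copies of that copy, one for each appearance.

**Literals.** Each literal $\ell$ over $v_1,\dots,v_n$ has a source $R_\ell$. If its variable is not universal, add $L_\ell=R_\ell$. If its variable is universal, add
$$Q_\ell=R_\ell,\qquad N_\ell=Q_\ell,\qquad L_\ell=N_\ell,\qquad E_\ell=L_\ell\wedge\neg Q_\ell.$$
We call $E_\ell$ an *alarm*. Put $A_j=L_{a_j}$ for $j\ge0$, and $A_j'=L_{\bar b_j}$ for $j\ge1$.

**Steps.** If $\ell$ occurs outside the guards, attach to $L_\ell$, by a single edge, a binary tree of copies with one leaf for each such occurrence.

If $K_k$ is not a guard, combine the leaves for its positive literals by a binary tree of gates, using $\vee$ for a clause and $\wedge$ for a term. Call the result $H_k^+$; for a single literal it is the leaf itself. Define $H_k^-$ in the same way from the negative literals. For the guard $\{a_j,\bar b_j\}$, let $H_k^+$ and $H_k^-$ be the variables $A_j$ and $A_j'$ themselves.

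Let $C_m$ be $H_m^+$. For $k<m$, step $k$ is
$$C_k=\begin{cases}(C_{k+1}\wedge H_k^+)\vee(C_{k+1}\wedge H_k^-)&\text{if $K_k$ is a clause,}\\ (C_{k+1}\vee H_k^+)\wedge(C_{k+1}\vee H_k^-)&\text{if $K_k$ is a term.}\end{cases}$$
If only one sign occurs in $K_k$, keep only the corresponding bracket. Thus step $k$ computes $C_{k+1}\wedge\bigvee K_k$ or $C_{k+1}\vee\bigwedge K_k$.

**Stages.** Let $T_0$ be $C_1$. For $v=v_i$, stage $i$ is
$$T_i=\begin{cases}(T_{i-1}\wedge R_v)\wedge R_{\bar v}&\text{if $v$ is a selector,}\\ (T_{i-1}\wedge R_v)\vee(T_{i-1}\wedge R_{\bar v})&\text{if $v$ is existential.}\end{cases}$$
If $v$ is universal, stage $i$ is
$$\begin{aligned}
T_i'&=(T_{i-1}\wedge\neg N_v)\vee(T_{i-1}\wedge\neg N_{\bar v}),\\
T_i''&=(T_i'\wedge R_v)\wedge R_{\bar v},\\
T_i&=(T_i''\vee E_v)\vee E_{\bar v}.
\end{aligned}$$
The effect is $Y=0$, where $Y$ is $T_n$. The model is acyclic, and $T_0$ and all its ancestors have monotone equations. If $\mathcal B$ is monotone, no negation occurs anywhere.

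**Lemma A.2.** *The network is planar. Gates have two distinct parents and at most one child, and other variables have at most two children. No variable is a parent of two gates.*

**Proof.** Each $R_\ell$, $Q_\ell$, $N_\ell$, and $L_\ell$ has at most one child that is a gate and at most one that is a copy. All other branching takes place in forks and trees of copies, whose leaves have one child. This gives the statements about parents and children.

For planarity, place $C_m$, steps $m-1,\dots,1$, and stages $1,\dots,n$ along a circle in this order. Draw the branches and attachments for positive literals on the inner side, and those for negative literals on the outer side.

In a universal stage, the gates reading $N_\ell$, $R_\ell$, and $E_\ell$ appear in that order along the side belonging to $\ell$. Draw the undirected path $N_\ell,Q_\ell,E_\ell$ parallel to that side, with $R_\ell$ between $Q_\ell$ and the gate reading $R_\ell$. Place $L_\ell$ beyond this path, joined to its two ends. In the other stages, $L_\ell$ hangs from $R_\ell$. So each stage has a drawing without crossings in which $L_v$ is accessible from inside the circle and $L_{\bar v}$ from outside.

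Each positive occurrence $v_i\in K_k$ requires an inner chord from stage $i$ to position $k$. Two such chords with $k<k'$ need to cross only if $i>i'$, which orderliness excludes. The outer chords for negative occurrences are handled in the same way. Chords with a common end are merged near that end by the required binary tree, with its leaves in the order of the chords. At a variable $A_j$ or $A_j'$ of a guard there are just two chords, and no merging is needed. ∎

### A.3 The sets that satisfy AC2

The *spine* consists of the proper descendants of $T_0$, that is, the gates and forks of the stages. A spine gate $P\wedge R_\ell$ has *key* $R_\ell$, and a spine gate $P\wedge\neg N_\ell$ has *inhibitor* $N_\ell$. Every other spine variable is a copy or an OR gate.

A *route* is a directed path to $Y$ that starts at $T_0$, at an alarm, or in the spine. Its keys and inhibitors are those of its variables other than the first. A route is *open* in a world if its variables and keys are 1 and its inhibitors are 0. We make two observations about a world $\omega$ and a set $F$.

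- **(O1)** If $\omega(Y)=1$ and $\omega(V)\le f_V(\omega)$ for all spine variables $V\notin F$, then some open route starts at $T_0$, at an alarm, or at a spine variable in $F$. To find it, walk backwards from $Y$ through parents of value 1 other than keys.
- **(O2)** If $\omega(V)\le f_V(\omega)$ for $V=N_\ell,L_\ell,E_\ell$, then $\omega(E_\ell)=0$. This is because $\omega(L_\ell)\le\omega(N_\ell)\le\omega(Q_\ell)$.

Call a variable a *control variable* if it is a source, lies in the spine, or is one of $N_\ell,L_\ell,E_\ell$ for a universal literal $\ell$. The remaining variables form the *core*. In particular, $T_0$ and all the $A_j$ and $A_j'$ are in the core.

**Lemma A.3.** *Every control variable $V$ satisfies AC2 by itself.*

**Proof.** Choose a route $\pi$ as follows.

- If $V$ is in the spine, start at $V$.
- If $V\in\{N_\ell,L_\ell,E_\ell\}$, start at $E_\ell$.
- If $V=R_\ell$, start at the unique spine gate $P\wedge R_\ell$.

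Let $F$ consist of the keys of $\pi$, together with $P$ in the third case. Then $V\notin F$. Let $\alpha$ be 1 on $V$, on $F$, and on $\pi$, and also on $L_\ell$ if $V=N_\ell$. Let it be 0 elsewhere. A route from $E_\ell$ does not have $N_\ell$ as an inhibitor, so (C1) holds.

Suppose that a reply $\beta$ has $\beta(Y)=1$. All alarms are 0 by (O2). By (O1), an open route starts at $T_0$ or, in the third case, at $P$. Since $v_1=b_1$ is a selector, a route has key $R_{b_1}$ iff it starts at $T_0$. Thus $R_{b_1}\notin F$, so $\beta(R_{b_1})=0$ and no route from $T_0$ is open. In the third case, the only child of $P$ has key $V$, and $\beta(V)=0$, so no route from $P$ is open either. This contradiction proves (C2). ∎

Let $\sigma$ and $\tau$ be assignments to the existential and universal variables, respectively. Let $R(\sigma)$ consist of all sources except those of existential literals that are false under $\sigma$. For a subset $S$ of the core, let $\gamma_{S,\sigma,\tau}$ be the solution under the intervention
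$$S\gets0,\qquad R(\sigma)\gets1,\qquad N_\ell\gets0\ \text{ for each universal literal $\ell$ false under $\tau$}.$$
In this world $T_i\ge T_{i-1}$ for every $i$. Hence
$$\gamma_{S,\sigma,\tau}(Y)\ge\gamma_{S,\sigma,\tau}(T_0).\tag{1}$$

We say that $S$ *blocks* if there is a $\sigma$ such that $\gamma_{S,\sigma,\tau}(T_0)=0$ for all $\tau$. Because $K_1$ is a guard, $\gamma_{\emptyset,\sigma,\tau}(T_0)=1$ for all $\sigma$ and $\tau$.

**Lemma A.4.** *A subset $S$ of the core satisfies AC2 iff it blocks.*

**Proof.** Suppose that $S$ blocks, using $\sigma$. Let $F=R(\sigma)$, and let $\alpha=\gamma_{\emptyset,\sigma,\tau_0}$ for any $\tau_0$. By (1), $\alpha(Y)=1$, and (C1) follows.

Suppose that a reply $\beta$ has $\beta(Y)=1$. By (O1) and (O2), some route from $T_0$ is open in $\beta$. For each universal $v$, this route has exactly one of $N_v,N_{\bar v}$ as an inhibitor. Let $\tau$ make the corresponding literals false, and write $\gamma=\gamma_{S,\sigma,\tau}$.

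We claim that $\beta\le\gamma$ on $T_0$ and its ancestors. On $F$ we have $\gamma=1$. On $S$ and on the inhibitors of the route we have $\beta=0$. At any other such variable, induction and monotonicity give
$$\beta(V)\le f_V(\beta)\le f_V(\gamma)=\gamma(V).$$
Thus $\gamma(T_0)\ge\beta(T_0)=1$, contrary to the choice of $\sigma$. This proves (C2).

For the converse, let $(F,\alpha)$ be any certificate for $S$. Call a route *usable* if its keys are in $F$ and its inhibitors are not. For such a route, let $I$ be the intervention that sets its keys to 1 and sets its inhibitors and $S$ to 0. The solution under $I$ is a reply, and it remains one if we also set a member of $F$ to 1. Since $S$ contains no spine variable, a 1 at the start of the route then propagates to $Y$. So (C2) has two consequences.

1. *No usable route starts in $F$.* Otherwise, add to $I$ the setting of its first variable to 1.
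2. *If a usable route starts at $E_\ell$, then none of $N_\ell,L_\ell,E_\ell$ is in $F$.* Otherwise, add to $I$ the setting of that variable to 1. The route joins the spine after the gates that read $N_\ell$ and $R_\ell$, so $I$ sets neither of these variables. Also $L_\ell,E_\ell\notin S$. Hence $R_\ell=Q_\ell=0$ and $E_\ell=1$, and so $Y=1$.

Apply (O1) to $\alpha$ to obtain an open route $\pi$. Its keys are sources outside $S$ with value 1, so they are in $F$ by (C1). Its inhibitors have value 0, so they are not in $F$. Thus $\pi$ is usable. By consequence 1, it does not start in $F$. By consequence 2 and (O2), it does not start at an alarm. Therefore it starts at $T_0$, and its set of keys is $R(\sigma)$ for some $\sigma$.

For each universal literal $\ell$, the route $\pi$ passes through the gate that reads $E_\ell$. So $E_\ell$, followed by the part of $\pi$ from that gate on, is a usable route. By consequence 2, $N_\ell\notin F$. It follows that $\gamma_{S,\sigma,\tau}$ is a reply for every $\tau$. By (C2) and (1), $S$ blocks. ∎

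### A.4 Covers and parts of causes

We now verify parts (b) and (c) of Theorem 4.3 for this model.

Let $S$ be a cover, possibly with $A_0$ added. In $\gamma_{S,\sigma,\tau}$, the variable $L_\ell$ of a quantified literal carries its truth value under $\sigma,\tau$. The variable of a selector literal is 1 unless it belongs to $S$. All guards are false, so their steps have no effect. The value of $T_0$ is therefore
$$a_0\wedge\bar o\wedge\bigwedge_{\text{rules }K}\bigvee K\quad\text{in case (i)},\qquad (a_0\wedge\bar o)\vee\bigvee_{\text{rules }K}\bigwedge K\quad\text{in case (ii)}.$$
By Lemma A.1, the maximum of the first expression over the auxiliary variables is $a_0\wedge\theta$, and so is the minimum of the second. The auxiliary variables are universal in case (i) and existential in case (ii). Consequently:

- **(B1)** A cover $S$ blocks iff $\exists\vec p\,\forall\vec q\,\neg\theta_S$, and $S\cup\{A_0\}$ always blocks.

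With Lemma A.4, this proves (b). Two further facts hold for arbitrary subsets of the core.

- **(B2)** A superset of a blocking set blocks. This is because $T_0$ and its ancestors have monotone equations.
- **(B3)** If $S$ blocks and contains neither $A_j$ nor $A_j'$ for some $j\ge1$, then $S\setminus\{A_0\}$ blocks.

To see (B3), note that $A_j=A_j'=1$ in all the worlds concerned. Each of the two OR gates in the step for that guard is then 0 if it belongs to $S$ and 1 otherwise. Every directed path from $A_0$ to $T_0$ passes through one of these gates, so $A_0$ has no influence on $T_0$.

Suppose that $A_0$ belongs to a cause $S$. By Lemma A.3 and AC3, $S$ lies in the core. By Lemma A.4, it is a minimal blocking set. By (B3), it meets every pair and so contains an exact cover. That cover is a proper subset of $S$, so it fails AC2.

Conversely, suppose that an exact cover $S$ fails AC2, and hence does not block. By (B1), $S\cup\{A_0\}$ blocks. By (B2), no subset of $S$ blocks. A proper subset of $S\cup\{A_0\}$ that contains $A_0$ misses some pair, so by (B3) it does not block either. Thus $S\cup\{A_0\}$ is a cause. This proves (c).

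### A.5 Changing the gates

Replacing a gate by an equivalent circuit can change the causes. We need only one kind of replacement, which we show to be harmless. To *split* a variable $V$ of a normalized model is to replace its equation by $V^*=f_V$ and $V=V^*$, where $V^*$ is new.

**Lemma A.5.** *Let $M^*$ result from $M$ by splitting $V$. Let $S^*$ be a set of variables of $M^*$, and let $S$ be its image when $V^*$ is identified with $V$. Then $S^*$ satisfies AC2 in $M^*$ iff $S$ does in $M$.*

**Proof.** Let $(F,\alpha)$ be a certificate for $S$. Put $V^*$ in $F$ iff $V\in F$. Set $\alpha(V^*)=0$ if $V\in S^*$, and $\alpha(V^*)=\alpha(V)$ otherwise. Then (C1) holds in $M^*$. Every reply in $M^*$ restricts to a reply in $M$: if $V\in S$, it gives $V$ the value 0, and otherwise its inequalities at $V$ and $V^*$ have the same direction and can be composed. So (C2) holds too.

Conversely, let $(F^*,\alpha)$ be a certificate for $S^*$. Restrict $\alpha$ to $M$, and let $F$ agree with $F^*$ outside $\{V,V^*\}$. Put $V$ in $F$ iff $V\notin S$, $\alpha(V)=1$, and $F^*$ meets $\{V,V^*\}$. If $V\notin S\cup F$, then either $\alpha(V)=0$ or $\alpha(V)\le\alpha(V^*)\le f_V(\alpha)$. So (C1) holds.

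For (C2), it suffices to extend every reply $\beta$ in $M$ to a reply in $M^*$. The following choices do so.

| case | $\beta(V^*)$ |
|---|---|
| $V^*\in S^*$ | $0$ |
| $V\in S^*$ and $V^*\notin S^*$ | $f_V(\beta)$ |
| $V\notin S$, and $F^*$ contains both or neither of $V,V^*$ | $\beta(V)$ |
| $V\notin S$, and $F^*$ contains $V$ but not $V^*$ | $0$ |
| $V\notin S$, and $F^*$ contains $V^*$ but not $V$ | $1$ |

∎

It follows that every cause in $M$ is a cause in $M^*$, and that the image of every cause in $M^*$ is a cause in $M$. So splitting preserves properties (b) and (c).

If $\mathcal B$ is monotone, Lemma 3.1 shows that it provides every equation of our model. Supplying the constants by exogenous variables gives the required $\mathcal B$-model.

Otherwise, take $g$ from Lemma 3.1. We rename values by putting $\tilde V=V\oplus\epsilon(V)$, which does not affect causality. For a gate with parents $P$ and $P'$, choose
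$$(\epsilon(P),\epsilon(P'))=\begin{cases}(c_1,\ c_2)&\text{for }P\wedge P',\\(c_1,\ c_2\oplus1)&\text{for }P\wedge\neg P',\\(c_1\oplus1,\ c_2\oplus1)&\text{for }P\vee P'.\end{cases}$$
These choices do not conflict, because no variable is a parent of two gates. Put $\epsilon=0$ on all other variables.

Each source now has a constant equation, which $\mathcal B$ provides. Every other equation has the form $\tilde V=h$ or $\tilde V=\neg h$, where $h$ is $g(\tilde P,\tilde P')$ for a gate and $\neg\tilde P$ for a copy. In the second case, split $V$ and take $\epsilon(V^*)=\epsilon(V)\oplus1$. The two resulting equations are $\tilde V^*=h$ and $\tilde V=\neg\tilde V^*$. Every equation is now provided by $\mathcal B$, and exogenous variables again supply the constants.

By Lemma A.2, splitting a copy subdivides its incoming edge, and splitting a gate subdivides its outgoing edge or adds a pendant vertex. So the network remains planar, with maximum degree at most 3. The effect is $\tilde Y=\epsilon(Y)$, and every step of the construction takes polynomial time. Theorem 4.3 follows. ∎
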